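\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumitem}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Winding numbers and the scalability of block Jacobi preconditioning\\ for stable banded GLT sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block Jacobi and block Gauss--Seidel preconditioners with a fixed number of blocks preserve the symbol of a generalized locally Toeplitz (GLT) sequence, and for this reason they are expected to be efficient. In this paper, we ask when some choice of the diagonal blocks makes GMRES converge at a rate independent of both the matrix size and the number $\nu^d$ of subdomains. We consider banded $d$-level GLT sequences with continuous matrix-valued coefficients and uniformly bounded inverses. With periodic boundary conditions, we find a topological obstruction. If one of the $2^{d-1}$ winding numbers of the symbol is nonzero, then ideal GMRES needs at least $c\nu$ iterations for every block diagonal preconditioner. For preconditioners with bounded condition number, GMRES itself needs, in the worst case, at least $c\nu^{1/3}$ iterations in the Jacobi case and $c\nu^{1/4}$ in the Gauss--Seidel case. For constant coefficients, there is no other obstruction: if the winding numbers vanish and the subdomains are wider than a constant, then a correction of interface rank makes block Jacobi scalable. With Toeplitz boundary conditions, such a correction always exists. These positive results extend to variable coefficients if the stencil reaches both ways in each direction and, in the periodic case, the symbol is homotopic to one with constant coefficients. Without a correction, the iteration count can be unbounded even for four subdomains.
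\end{abstract}

\section{Introduction}

In what follows, all matrices are complex, and a bounded sequence of square matrices $\{A_n\}_n$ is called stable if $A_n$ is invertible for large $n$ with $\|A_n^{-1}\|$ bounded. The theory of generalized locally Toeplitz (GLT) sequences describes many sequences of discretization matrices by a single matrix-valued function $\kappa(x,\theta)$, the symbol; see \cite{bgd,GLTbook}. One of its main uses is the design of preconditioners, where one looks for easily invertible matrices $P_n$ having the same symbol as $A_n$.

Garoni and Serra-Capizzano \cite{GS} proved that block Jacobi and block Gauss--Seidel preconditioners with a fixed number of blocks always have this property, and they predicted from it a fast convergence of Krylov methods. They also proposed to study a growing number of blocks, modified diagonal blocks, and multilevel matrices. The preservation of the symbol has since been studied for Schwarz preconditioners \cite{RRS1} and extended to multilevel matrices \cite{GRS}, and the resulting clusters at $1$ are analyzed in \cite{RRS2}. These results concern distributions, which do not by themselves bound the number of iterations. Indeed, Example~\ref{e1} below gives a stable two-level Toeplitz sequence for which both preconditioners are stable, the preconditioned eigenvalues cluster at $1$, and the GMRES iteration count is unbounded.

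We address the three proposals of \cite{GS} together, at the level of iteration counts. Let $\{A_n\}_n$ be a stable banded $d$-level GLT sequence with continuous coefficients, and split the grid into $\nu^d$ boxes. \emph{Can the diagonal blocks of the preconditioner be chosen so that GMRES converges at a rate independent of $n$ and $\nu$?} The blocks are completely free, so they may encode any transmission conditions and any linear inexact local solvers. For Hermitian positive definite matrices the answer is obviously yes. One might expect the same in general, because the entries of $A_n^{-1}$ decay exponentially and no information has to travel far. We show that the answer depends on the winding numbers $W_\Sigma(\kappa)$ of the symbol, one for each set $\Sigma\subseteq\{1,\ldots,d\}$ of odd cardinality.
\begin{itemize}[nolistsep,leftmargin=*]
\item Suppose that the boundary conditions are periodic and some $W_\Sigma(\kappa)$ is nonzero. Then, for large $n$, every block diagonal preconditioner $P$ and every polynomial $p$ of degree $k<\nu/2$ with $p(0)=1$ satisfy
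\[ \|p(P^{-1}A_n)\|\ge\cos^d(\pi k/\nu), \]
provided the boxes are at least as wide as the stencil radius. If $\cond(P)$ is bounded, GMRES needs at least $c\nu^{1/3}$ iterations for some right-hand side. For Gauss--Seidel preconditioners with bounded condition number, arbitrary blocks and arbitrary ordering, it needs at least $c\nu^{1/4}$. See Theorem~\ref{thm:lower}.
\item Suppose that the coefficients are constant, and that either the boundary conditions are periodic and all $W_\Sigma(\kappa)$ vanish, or the boundary conditions are of Toeplitz type. Then, for every partition into boxes wider than a constant, there is a well-conditioned block diagonal $P$ for which GMRES converges at a fixed linear rate. Each block of $P$ differs from the classical one by a matrix whose rank is of the order of the surface of the box. Variable coefficients are covered under the conditions of Definition~\ref{def:symbols}. See Theorem~\ref{thm:upper}.
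\end{itemize}
In particular, the question is settled for all stable banded multilevel block Toeplitz and block circulant sequences (Corollary~\ref{cor}). The obstruction need not be visible in $\det\kappa$: it occurs for a three-dimensional Wilson--Dirac matrix with $\det\kappa>0$ and condition number at most $5$ (Example~\ref{e2}).

We mention the closest earlier work. The usual failure of scalability of one-level methods is due to small eigenvalues \cite{TW}, which are absent here. Scalability of particular one-level methods on chains of subdomains is studied in \cite{BDKP,CCGV}. A negative result for a whole class of preconditioners, the multilevel circulant-like ones, is proved in \cite{ST}. Without preconditioning, it is classical that polynomial methods fail when the spectrum surrounds the origin \cite{Nev}, as for the cyclic shift \cite{NRT}. The role of the ordinary winding number in the stability of Toeplitz matrices is also classical \cite{BS}. The higher winding numbers, and their detection by twisted boundary conditions, come from the theory of topological phases \cite{Gong,NTW,PSB}, and our obstruction is similar in spirit to the Atiyah--Bott obstruction to local elliptic boundary conditions \cite{AB1}. To our knowledge, neither a lower bound on iterations in terms of these invariants nor its converse was known.

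Section~\ref{sec:overview} fixes the setting and recalls the facts that we quote. Section~\ref{sec:aux} contains auxiliary results. The lower bounds are proved in Section~\ref{sec:lower}, and the scalable preconditioners are constructed in Section~\ref{sec:upper}. Section~\ref{sec:ex} presents two examples, and Section~\ref{sec:conc} lists what remains open.

\section{Overview of banded GLT sequences, GMRES, and winding numbers}\label{sec:overview}

\noindent\textbf{Banded GLT sequences.}
The points of $\Gamma_n=\{1,\ldots,n\}^d$ are called sites. Distances are measured in the maximum norm, cyclically modulo $n$. Vectors have $s$ components at each site, $\|\cdot\|$ is the Euclidean or spectral norm, and $\cond(P)=\|P\|\,\|P^{-1}\|$. A matrix has \emph{range} $r$ if it has no nonzero entry between sites at distance greater than $r$. A \emph{banded symbol} is a function
\[ \kappa(x,\theta)=\sum_{l\in\{-r,\ldots,r\}^d}a_l(x)\,\ee^{\ii l\cdot\theta},\qquad a_l:[0,1]^d\to\mathbb C^{s\times s}\ \mbox{continuous},\qquad\theta\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d. \]
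It generates two matrices through the formula $(A_ny)_i=\sum_la_l(i/n)\,y_{i-l}$, $i\in\Gamma_n$. We write $A_n=C_n(\kappa)$ if $i-l$ is taken modulo $n$, and $A_n=T_n(\kappa)$ if the terms with $i-l\notin\Gamma_n$ are dropped. When $\kappa$ is independent of $x$, these are the multilevel block circulant and block Toeplitz matrices. We use the following facts; see \cite{bgd}.
\begin{enumerate}[nolistsep,leftmargin=40pt]
\item[\textbf{GLT1.}] Both $\{C_n(\kappa)\}_n$ and $\{T_n(\kappa)\}_n$ are GLT sequences with symbol $\kappa$. Perturbations of rank $o(n^d)$ or of norm $o(1)$ do not change the symbol.
\item[\textbf{GLT2.}] The symbol respects linear combinations, products and adjoints, and also inverses if it is invertible a.e.
\item[\textbf{GLT3.}] The symbol describes the singular value distribution and, for Hermitian matrices, the spectral distribution. By taking real and imaginary parts, a bounded GLT sequence $\{X_n\}_n$ with symbol $\xi$ satisfies $n^{-d}\tr X_n\to(2\pi)^{-d}\iint\tr\xi\,{\rm d}x\,{\rm d}\theta$.
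\end{enumerate}
By \textbf{GLT3} and continuity, if $\{C_n(\kappa)\}_n$ or $\{T_n(\kappa)\}_n$ is stable, then $\kappa$ is invertible everywhere.

\begin{definition}[\textbf{two-way and freezable symbols}]\label{def:symbols}
A banded symbol $\kappa$ is \emph{two-way} if, for every $x$ and every direction $j$, there are $l,l'$ with $l_j>0>l'_j$, $a_l(x)\ne O$ and $a_{l'}(x)\ne O$. It is \emph{freezable} if it is $1$-periodic in each $x_j$, invertible everywhere, and homotopic to a function of $\theta$ alone through continuous, periodic, everywhere invertible functions.
\end{definition}

Every invertible symbol independent of $x$ is freezable. So is a banded symbol $F(a(x),\theta)$, if $a$ is continuous and periodic with values in a convex set on which $F$ is continuous and invertible.

\bigskip

\noindent\textbf{Partitions and preconditioners.}
A \emph{partition} of $\Gamma_n$ is obtained by splitting $\{1,\ldots,n\}$ into $\nu\ge2$ intervals in each direction. Its \emph{width} is the length of the shortest interval. The resulting boxes are labeled by $\alpha\in\{1,\ldots,\nu\}^d$, the number of sites in box $\alpha$ is $|\alpha|$, and the corresponding blocks of a matrix $X$ are $X_{\alpha\beta}$. We say that $X$ is \emph{$w$-banded} if $X_{\alpha\beta}=O$ unless
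\begin{equation}\label{band}
\alpha-\beta+\nu\gamma\in[-w,w]^d\quad\mbox{for some }\gamma\in\mathbb Z^d.
\end{equation}
If the width is at least $r$, then $C_n(\kappa)$ and $T_n(\kappa)$ are $1$-banded.

\begin{definition}[\textbf{preconditioners of Jacobi and Gauss--Seidel type}]
An invertible matrix $P$ is of \emph{Jacobi type} if it is block diagonal. It is of \emph{Gauss--Seidel type} if it is $1$-banded and block triangular with respect to some ordering of the boxes.
\end{definition}

The classical preconditioners $P_n^J$ and $P_n^{GS}$ of \cite{GRS,GS} are the block diagonal part of $A_n$ and its block lower triangular part in lexicographic order.

\bigskip

\noindent\textbf{GMRES.}
Let $\mathcal P_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. The worst-case and the ideal GMRES values of a matrix $M$ are, respectively,
\[ \psi_k(M)=\max_{\|b\|=1}\min_{p\in\mathcal P_k}\|p(M)b\|,\qquad\Psi_k(M)=\min_{p\in\mathcal P_k}\|p(M)\|. \]
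The first is the largest relative residual after $k$ iterations of GMRES. We have $\psi_k\le\Psi_k$, but the ratio $\psi_k/\Psi_k$ can be arbitrarily small \cite{Toh}.

\begin{definition}[\textbf{Jacobi scalability}]
A sequence $\{A_n\}_n$ is \emph{Jacobi scalable} if there are $m_0,k,K$ such that, for every $n$ and every partition of width at least $m_0$, some $P$ of Jacobi type satisfies $\cond(P)\le K$ and $\psi_k(P^{-1}A_n)\le1/2$.
\end{definition}

\smallskip

\noindent\textbf{Winding numbers.}
Let $g$ be a smooth function on $\mathbb T^d$ whose values are invertible matrices, and let $\Sigma=\{j_1<\ldots<j_h\}\subseteq\{1,\ldots,d\}$ with $h$ odd. We set
\begin{equation}\label{W}
W_\Sigma(g)=\frac1{(2\pi)^d}\int_{\mathbb T^d}\sum_{\sigma}{\rm sgn}(\sigma)\tr\bigl(g^{-1}\partial_{j_{\sigma(1)}}g\,\cdots\,g^{-1}\partial_{j_{\sigma(h)}}g\bigr)\,{\rm d}\theta,
\end{equation}
where $\sigma$ runs over the permutations of $\{1,\ldots,h\}$. Up to a nonzero factor depending on $h$, this is an integer. For $\Sigma=\{j\}$, that integer is the winding number of $\det g$ in the variable $\theta_j$. The numbers \eqref{W} are the components of the Chern character on $K^1(\mathbb T^d)\cong\mathbb Z^{2^{d-1}}$, and they have the following standard properties; see \cite[Chapters~4--5]{PSB}.
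\begin{enumerate}[nolistsep,leftmargin=40pt]
\item[\textbf{W1.}] $W_\Sigma$ is invariant under homotopies through invertible functions, and $W_\Sigma(g_1g_2)=W_\Sigma(g_1)+W_\Sigma(g_2)$.
\item[\textbf{W2.}] All $W_\Sigma(g)$ vanish if and only if $g\oplus I$ is homotopic to the identity for some identity matrix $I$.
\end{enumerate}
If a banded symbol $\kappa$ is invertible everywhere, then $W_\Sigma(\kappa(x,\cdot))$ is independent of $x$ by \textbf{W1}. We denote it by $W_\Sigma(\kappa)$.

\section{Worst-case GMRES and twisted matrices}\label{sec:aux}

A worst-case right-hand side is a singular vector of its residual matrix $p(M)$; see \cite{FLT}. The next lemma uses the corresponding second-order condition.

\begin{lemma}\label{lem:gmres}
Let $\|M^{-1}\|\le K$ and $k\ge1$. There is $p\in\mathcal P_k$, with no zeros of modulus less than $1/(2K)$, such that $\|p(M)y\|\le\psi_k(M)\|y\|$ for all $y$ in a subspace of codimension at most $2k$.
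\end{lemma}
\begin{proof}
Put $\psi=\psi_k(M)$ and $\Phi(b)=\min_{p\in\mathcal P_k}\|p(M)b\|^2$. We first disregard the condition on the zeros. If $\psi=0$, a vector having the same minimal polynomial as $M$ gives $p\in\mathcal P_k$ with $p(M)=O$.

Let $\psi>0$. The upper semicontinuous function $\Phi$ attains its maximum $\psi^2$ on the unit sphere at some $b$. Let $p$ be optimal for $b$. The vectors $Mb,\ldots,M^kb$ are orthogonal to $p(M)b$, and they are linearly independent because $\Phi(b)>0$ and $M$ is invertible. Let $y$ satisfy the $2k$ linear conditions
\[ \langle p(M)y,M^jb\rangle=\langle M^jy,p(M)b\rangle=0,\qquad j=1,\ldots,k. \]
For $b_t=b+ty$ with $t$ real, we have $\langle p(M)b_t,M^jb_t\rangle=O(t^2)$. Hence the projection of $p(M)b_t$ onto the span of $Mb_t,\ldots,M^kb_t$ is $O(t^2)$, and
\[ \|p(M)b_t\|^2-O(t^4)=\Phi(b_t)\le\psi^2\|b_t\|^2. \]
Averaging over $\pm t$ and letting $t\to0$ gives $\|p(M)y\|\le\psi\|y\|$.

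Finally, if $p(z_0)=0$ and $|z_0|<1/(2K)$, then $\|(I-M/z_0)v\|\ge\|v\|$ for all $v$. Thus the factor $1-z/z_0$ can be removed from $p$ without increasing $\|p(M)y\|$.
\end{proof}

Let $X$ be $w$-banded with $w<\nu/2$, so that $\gamma$ in \eqref{band} is unique. For $\phi\in\mathbb T^d$, the \emph{twisted matrix} $X(\phi)$ has blocks $\ee^{\ii\gamma\cdot\phi}X_{\alpha\beta}$. Thus $\phi_j$ affects only the blocks that cross the \emph{seam} between the layers of boxes $\alpha_j=\nu$ and $\alpha_j=1$. Block diagonal matrices are unchanged. We have $(XY)(\phi)=X(\phi)Y(\phi)$ when the two bandwidths add up to less than $\nu/2$. Relabeling the layers cyclically moves the seam, and conjugates $X(\phi)$ by a block diagonal unitary matrix which is smooth and periodic in $\phi$.

\begin{lemma}\label{lem:twist}
If $X$ is $w$-banded with $w<\nu/2$, then $\|X(\phi)\|\le\|X\|/\cos^d(\pi w/\nu)$ for every $\phi$.
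\end{lemma}
\begin{proof}
Let $G(\vartheta)$ act on box $\alpha$ as multiplication by $\ee^{\ii\alpha\cdot\vartheta}$, and put
\begin{equation}\label{gauge}
\widehat X(\vartheta)=G(\vartheta)X(\nu\vartheta)G(\vartheta)^{-1}.
\end{equation}
Its blocks are $\ee^{\ii(\alpha-\beta+\nu\gamma)\cdot\vartheta}X_{\alpha\beta}$. So, for unit vectors $y,y'$, the function ${\rm Re}\langle\widehat X(\vartheta)y,y'\rangle$ is a trigonometric polynomial of degree at most $w$ in each variable, bounded by $\|X\|$ on $(2\pi/\nu)\mathbb Z^d$. By a lemma of M.~Riesz \cite[Section~5.1]{BE}, if a real univariate trigonometric polynomial $f$ of degree at most $w$ has maximum modulus at $\vartheta_0$, then $|f(\vartheta)|\ge|f(\vartheta_0)|\cos(w(\vartheta-\vartheta_0))$ for $|\vartheta-\vartheta_0|\le\pi/(2w)$. We apply this to one variable at a time, at the nearest point of $(2\pi/\nu)\mathbb Z$.
\end{proof}

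We shall approximate the inverse of a matrix $X$ with $\|X\|=1$ by
\begin{equation}\label{neumann}
B=\sum_{i=0}^{N-1}(I-X^*X)^iX^*,\qquad I-BX=(I-X^*X)^N,\qquad\|I-BX\|\le\ee^{-N/\cond(X)^2}.
\end{equation}
For $A_n=C_n(\kappa)$, the matrix $A_n(\phi)$ is the same for all partitions with $\nu\ge3$ and width at least $r$, and also for the partition into single sites.

\begin{lemma}\label{lem:index}
Suppose that $\{A_n=C_n(\kappa)\}_n$ is stable. For large $n$, the matrices $A_n(\phi)$ have inverses bounded uniformly in $n$ and $\phi$, and
\[ W_\Sigma(A_n(\cdot))=n^{d-|\Sigma|}\bigl(W_\Sigma(\kappa)+o(1)\bigr). \]
\end{lemma}
\begin{proof}
We use the partition into single sites, so $\nu=n$. By \eqref{neumann}, there are matrices $B_n$ of bounded norm and bandwidth with $\|I-B_nA_n\|\le1/4$. For large $n$, Lemma~\ref{lem:twist} gives $\|I-B_n(\phi)A_n(\phi)\|\le1/2$ and $\|B_n(\phi)\|\le2\|B_n\|$. This proves the first claim.

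By \eqref{gauge}, \textbf{W1} and the chain rule, $W_\Sigma(\widehat A_n)=n^{|\Sigma|}W_\Sigma(A_n(\cdot))$. Moreover, $\widehat A_n(\vartheta)=C_n(\kappa(\cdot,\cdot+\vartheta))$. By \textbf{GLT1}--\textbf{GLT3}, for each $\vartheta$ the integrand in \eqref{W} for $g=\widehat A_n$, divided by $n^d$, converges to $W_\Sigma(\kappa)$. It is uniformly bounded, and dominated convergence concludes the proof.
\end{proof}

\section{Lower bounds for preconditioners of Jacobi and Gauss--Seidel type}\label{sec:lower}

The purpose of this section is our first main result, Theorem~\ref{thm:lower}. Its part (a) needs only Lemmas~\ref{lem:twist}--\ref{lem:index}. For parts (b) and (c), we have to show that the obstruction survives the exceptional subspace in Lemma~\ref{lem:gmres}.

\begin{lemma}\label{lem:local}
Let $M$ be $w$-banded, with $1\le w<\nu/2$ and $\|M\|\le1$. Suppose that $\|M(\phi)^{-1}\|\le K$ for all $\phi$, where $K\ge2$, and that $W_\Sigma(M(\cdot))\ne0$ for some $\Sigma$. Let $p\in\mathcal P_k$, $k\ge1$, have no zeros of modulus less than $1/(2K)$, and suppose that $\|p(M)y\|\le\frac34\|y\|$ on a subspace of codimension at most $2k$. Then $\nu\le C_d\,wk^3\log K$, where $C_d$ depends only on $d$.
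\end{lemma}
\begin{proof}
Put $\Lambda=(1+8K)^k$, so that $|p(\zeta)|\le\Lambda$ for $|\zeta|\le4$. Let $\ell=O(k\log K)$ be the least integer with $80\Lambda(4/5)^\ell<1$. We assume that $\nu>C_d\,wk^3\log K$ with $C_d$ large and derive a contradiction.

Fix $j\in\Sigma$ and take $2k+1$ disjoint slabs, each made of $\lfloor\nu/(2k+1)\rfloor$ consecutive layers in direction $j$. The core of a slab is obtained by removing $kw$ layers at each end. Suppose that every core supports a vector $y$ with $\|p(M)y\|>\frac34\|y\|$. These vectors have disjoint supports, and so do their images. The strict inequality then holds for every nonzero vector in their span, which has dimension $2k+1$; this is impossible. Hence the projection $\chi$ onto some core satisfies $\|p(M)\chi\|\le3/4$. We move the seam in direction $j$ to the middle of this core. Since $C_d$ is large, the core has at least $(2k\ell+1)w$ layers on each side of the seam, and Lemma~\ref{lem:twist} gives
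\begin{equation}\label{core}
\|M(\phi)\|\le2,\qquad\|p(M(\phi))\chi\|\le4/5.
\end{equation}

The polynomial $p$ is not constant. The roots of $p-t$ can be labeled continuously in the real parameter $t$, so there is a continuous path $z(t)$, $t\ge1$, with
\begin{equation}\label{path}
p(z(t))=t,\qquad z(1)=0,\qquad\lim_{t\to\infty}|z(t)|=\infty.
\end{equation}
Define the polynomials
\[ h_t(\zeta)=\frac{1-p(\zeta)/t}{\zeta-z(t)},\qquad g_t=h_t\sum_{i=0}^{\ell-1}(p/t)^i,\qquad e_t=(p/t)^\ell, \]
which satisfy $(\zeta-z(t))g_t(\zeta)=1-e_t(\zeta)$. One of the circles $|\zeta|=2$ and $|\zeta|=4$ is at distance at least $1$ from $z(t)$. By the maximum principle, $|h_t|\le2\Lambda$ for $|\zeta|\le2$, and von Neumann's inequality gives $\|h_t(M(\phi))\|\le2\Lambda$. If $y$ is supported at least $k\ell w$ layers inside the core, \eqref{core} therefore yields
\begin{equation}\label{locbounds}
\|g_t(M(\phi))y\|\le10\Lambda\|y\|,\qquad\|e_t(M(\phi))y\|\le(4/5)^\ell\|y\|.
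\end{equation}
Each of these two matrices enlarges supports by at most $k\ell w$ layers.

Let $\phi^0$ be $\phi$ with $\phi_j$ replaced by $0$, and let $\Delta=M(\phi)-M(\phi^0)$. Then $\|\Delta\|\le4$, and the nonzero rows of $\Delta$ lie within $w$ layers of the seam. Write $G,E$ for $g_t,e_t$ evaluated at $M(\phi)$, and $G^0,E^0$ for the same polynomials evaluated at $M(\phi^0)$. From $G\Delta G^0=(I-E)G^0-G(I-E^0)$ we obtain
\[ (I-G\Delta)(I+G^0\Delta)=I+(EG^0-GE^0)\Delta. \]
By \eqref{locbounds}, the last term has norm at most $80\Lambda(4/5)^\ell<1$. Thus $Y_t(\phi)=I+G^0\Delta$ is invertible for all $t\ge1$ and all $\phi$. As $t\to\infty$, we have $G^0\to O$ uniformly in $\phi$, so $W_\Sigma(Y_1)=0$. Since $M(\phi^0)$ is independent of $\phi_j$, its number $W_\Sigma$ vanishes as well. By \textbf{W1}, so does that of
\[ M(\phi^0)Y_1(\phi)=M(\phi)-E^0\Delta. \]
But $\|E^0\Delta\|\le4(4/5)^\ell<1/K$, so this function is homotopic to $M(\cdot)$. This is the desired contradiction.
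\end{proof}

\begin{theorem}\label{thm:lower}
Let $\kappa$ be a banded symbol such that $\{A_n=C_n(\kappa)\}_n$ is stable and $W_\Sigma(\kappa)\ne0$ for some $\Sigma$. There are $c>0$ and $n_0$, depending only on $\kappa$, such that the following holds for every $n\ge n_0$ and every partition with $\nu\ge3$ and width at least $r$.
\begin{enumerate}[nolistsep,leftmargin=22pt]
\item[\rm(a)] If $P$ is of Jacobi type and $k<\nu/2$, then $\Psi_k(P^{-1}A_n)\ge\cos^d(\pi k/\nu)$.
\item[\rm(b)] If $P$ is of Jacobi type and $\psi_k(P^{-1}A_n)\le1/2$, then $k^3\log(2\cond(P))\ge c\nu$.
\item[\rm(c)] If $P$ is of Gauss--Seidel type and $\psi_k(P^{-1}A_n)\le1/2$, then $k^4\cond(P)^2\log^2(2\cond(P))\ge c\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
GMRES values are invariant under scaling, so we replace $A_n$ by $A=A_n/\|A_n\|$ and assume $\|P\|=1$. By Lemma~\ref{lem:index}, for $n\ge n_0$ we have $\|A(\phi)^{-1}\|\le K_A$, with $K_A\ge1$ depending only on $\kappa$, and $W_\Sigma(A(\cdot))\ne0$. Put $K_P=\cond(P)$, $K=4K_AK_P$, and $M_0=P^{-1}A/K_P$. Then $\|M_0\|\le1$ and $\|M_0^{-1}\|\le K$.

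(a) Here $M_0$ is $1$-banded and $M_0(\phi)=P^{-1}A(\phi)/K_P$, so $W_\Sigma(M_0(\cdot))\ne0$. Suppose that $\|p(M_0)\|<\cos^d(\pi k/\nu)$ for some $p\in\mathcal P_k$. Lemma~\ref{lem:twist} gives $\|p(M_0(\phi))\|<1$ for all $\phi$. Hence $M_0(\phi)-z(t)I$ is invertible along the whole path \eqref{path}. It follows that $M_0(\cdot)$ is homotopic to a constant, a contradiction.

(b) We have $\|M_0(\phi)^{-1}\|\le K$. Apply Lemma~\ref{lem:gmres}, and then Lemma~\ref{lem:local} with $M=M_0$ and $w=1$.

(c) Take $p$ from Lemma~\ref{lem:gmres} applied to $M_0$. The moduli of its coefficients add up to at most $(1+2K)^k$. Let $B$ be given by \eqref{neumann} with $X=P$, where $N=O(K_P^2k\log K)$ is the least integer such that
\[ k(1+2K)^k\ee^{-N/K_P^2}\le1/4. \]
The matrix $M=BA/K_P=(I-(I-P^*P)^N)M_0$ is $2N$-banded, with $\|M\|\le1$ and $\|M-M_0\|\le\ee^{-N/K_P^2}$. Therefore $\|p(M)-p(M_0)\|\le1/4$.

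If $\nu\le CN$ for a constant $C$ depending on $d$, the claim already holds. We may thus assume that twisting at most doubles the norm of $2N$-banded matrices. Then $\|I-B(\phi)P(\phi)\|\le1/2$, whence $\|B(\phi)^{-1}\|\le4$ and $W_\Sigma(B(\cdot))=-W_\Sigma(P(\cdot))$. The matrix $P(\phi)$ is block triangular with constant invertible diagonal blocks, and scaling its other blocks to zero shows that $W_\Sigma(P(\cdot))=0$. So $\|M(\phi)^{-1}\|\le K$ and $W_\Sigma(M(\cdot))\ne0$. Lemma~\ref{lem:local} with $w=2N$ gives the claim.
\end{proof}

\begin{remark}
The order $\nu$ in part (a) cannot be improved in general. For $d=1$, the off-diagonal part of $A_n$ has rank at most $2rs\nu$, and each diagonal block has nullity at most $2rs$. Hence some $P$ of Jacobi type satisfies $\rank(A_n-P)\le4rs\nu$, and $\Psi_k(P^{-1}A_n)=0$ for $k=4rs\nu+1$. Tensoring with the identity gives such examples for every $d$.
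\end{remark}

\section{Scalable preconditioners of Jacobi type}\label{sec:upper}

We now prove the converse, Theorem~\ref{thm:upper}. We look for a block diagonal $P$ such that the whole straight segment from $A_n$ to $P$ consists of uniformly invertible matrices. Topology supplies a curved path from $A_n\oplus I$ to $I$, along which the couplings between boxes change freely. The work lies in straightening this path, when only the diagonal blocks are at our disposal (Theorem~\ref{thm:straight}). We need two lemmas. The first is a familiar localization principle; compare \cite{LS}.

\begin{lemma}\label{lem:loc}
Let $X$ have range $r$ and let $r\le\ell\le n/4$. If $\|Xy\|\ge\delta\|y\|$ for all $y$ supported in a cube of side $2\ell$, then $\|Xy\|\ge(\delta-C\|X\|/\ell)\|y\|$ for all $y$, where $C$ depends only on $d$ and $r$.
\end{lemma}
\begin{proof}
For $a\in\Gamma_n$, let $\chi_a$ be multiplication by $c\max(0,\ell-\dist(\cdot,a))$, with $c$ chosen so that $\sum_a\chi_a^2=I$. If $\dist(i,j)\le r$, then $\sum_a|\chi_a(i)-\chi_a(j)|^2=O(\ell^{-2})$. Hence $\sum_a\|(X\chi_a-\chi_aX)y\|^2\le(C\|X\|/\ell)^2\|y\|^2$, and
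\[ \delta\|y\|\le\Bigl(\sum_a\|X\chi_ay\|^2\Bigr)^{1/2}\le\|Xy\|+C\|X\|\,\|y\|/\ell.\qedhere \]
\end{proof}

\begin{lemma}\label{lem:detour}
Suppose that $\|X^{\pm1}\|,\|Y^{\pm1}\|\le K$ and $\rank(Y-X)\le\rho$. There is a $C$-Lipschitz path $z:[0,1]\to\mathbb C$ from $0$ to $1$ such that $\|(X+z(\tau)(Y-X))^{-1}\|\le C$, where $C$ depends only on $K$ and $\rho$.
\end{lemma}
\begin{proof}
At most $\rho$ eigenvalues $\mu_i$ of $X^{-1}Y$ differ from $1$, and $K^{-2}\le|\mu_i|\le K^2$. Choose $\beta\in[-\pi/2,\pi/2]$ so that each $\ee^{\ii\beta}\mu_i$ makes an angle at least $\pi/(2\rho+2)$ with the negative real axis. For $z(\tau)=\tau\ee^{\ii\beta}/(1-\tau+\tau\ee^{\ii\beta})$, the modulus of
\[ \det\bigl(I+z(\tau)X^{-1}(Y-X)\bigr)=\prod_i\frac{1-\tau+\tau\ee^{\ii\beta}\mu_i}{1-\tau+\tau\ee^{\ii\beta}} \]
is bounded below in terms of $K$ and $\rho$. The matrix on the left is the orthogonal direct sum of an identity and a bounded matrix of size at most $2\rho$. Cramer's rule bounds its inverse.
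\end{proof}

A \emph{cut} of a partition is a hyperplane separating two cyclically consecutive intervals in one direction. An entry of a matrix of range $r<n/2$ \emph{crosses} a cut if the shortest cyclic path between the corresponding coordinates of its row and column does so. We say that it crosses \emph{from} the side of the cut on which its row lies.

\begin{theorem}[\textbf{straightening of homotopies}]\label{thm:straight}
Given $d,s',r,K$, there are $m_0,C$ with the following property. Let $A$ be a matrix on $\Gamma_n$ with $s\le s'$ components per site, and fix a partition of width $m\ge m_0$. Let $A^{(t)}$, $0\le t\le1$, be matrices of range $r$ with $s'$ components per site. Call a side of a cut \emph{active} if a nonzero entry of some $A^{(t)}$ crosses the cut from that side. Assume the following.
\begin{enumerate}[nolistsep,leftmargin=28pt]
\item[\rm(H1)] $A^{(0)}=A\oplus I$, $A^{(1)}=I$, $\|(A^{(t)})^{\pm1}\|\le K$, and $\|A^{(t)}-A^{(t')}\|\le K|t-t'|$.
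\item[\rm(H2)] If a site is adjacent to a cut on an active side and is farther than $r$ from all other cuts, then a row of $A$ at this site has an entry of modulus at least $1/K$ crossing the cut.
\end{enumerate}
Then there is a block diagonal $P$ such that, for all $t\in[0,1]$ and all boxes $\alpha$,
\[ \|P\|\le C,\qquad\|((1-t)A+tP)^{-1}\|\le C,\qquad\rank(P_{\alpha\alpha}-A_{\alpha\alpha})\le C|\alpha|/m. \]
\end{theorem}
\begin{proof}
All constants depend only on $d,s',r,K$. Matrices are called uniformly invertible if they and their inverses are bounded by such a constant. We choose constants $\eta,b,\ell_0,L,\delta,N,m_0$ in this order. Write $A^{(0)}=D+Q$, where $D$ is the block diagonal part. A matrix is \emph{admissible} with \emph{weight} $U$ if it has the form $D'+UQ$, with $D'$ block diagonal and $U$ diagonal. In Steps 1--4 we connect $A^{(0)}$ to a block diagonal matrix through admissible matrices. In Steps 5--6 we turn this path into a segment.

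\medskip\noindent
\emph{Step 1: running the homotopy at different speeds.}
For $u:\Gamma_n\to[0,1]$, let $A[u]$ be the matrix whose rows at each site $i$ are those of $A^{(u(i))}$. Let $u$ be $\eta$-Lipschitz. On vectors supported in a cube of side $2\ell$, the matrix $A[u]$ differs from a single $A^{(t)}$ by $O(\eta\ell)$. Choosing first $\ell$ large and then $\eta$ small, we see from Lemma~\ref{lem:loc} that all these $A[u]$ are uniformly invertible. We fix such an $\eta$.

Write the block off-diagonal part of $A[u]$ as ${\rm diag}(1-u)Q+E[u]$. The nonzero entries of $E[u]$ lie in rows where $0<u<1$, and they cross cuts from active sides only. For a set of sites $S$, put
\[ u_S(i)=\max\bigl\{0,\,1-\eta\max(0,\dist(i,S)-r)\bigr\}. \]
This function is $\eta$-Lipschitz, equals $1$ within distance $r$ of $S$, and vanishes at distance at least $h=r+\lceil1/\eta\rceil$.

\medskip\noindent
\emph{Step 2: rerouting the entries of $E[u]$.}
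Let $d\ge2$. A \emph{station} is a cube of side $2b$, bisected by a cut and farther than $2h$ from all other cuts. A \emph{wire} in a station is a pair $(v,v')$ of scalar indices in it with $|Q_{vv'}|\ge1/K$. By (H2), for large $b$ we can select at least $cb^{d-1}$ wires for each active side, with $v$ on that side, such that the sites of all the selected $v$ are farther than $2r$ from each other and farther than $r$ from the complement of the station. From now on, only selected wires are considered. Indices of a station that belong to no wire are called idle. Note that $(Qy)_v$ involves only $y_{v'}$ and idle variables.

Let $\mathcal J$ be a union of disjoint stations, and let $u\ge u_{\mathcal J}$ be $\eta$-Lipschitz. The rows and columns of $A[u]$ in $\mathcal J$ are those of the identity. A \emph{route} for a position $(i,j)$ crossing $g\le d$ cuts is a list of wires $(v_1,v_1'),\ldots,(v_g,v_g')$ such that each of the pairs $\{i,v_1\},\{v_1',v_2\},\ldots,\{v_g',j\}$ lies in a single box. Suppose that each nonzero entry of $E[u]$ has a route and that no wire is used twice. Regarding rows as linear forms in $y$, we define $T[u]$ by modifying $A[u]$ as follows.
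\begin{itemize}[nolistsep,leftmargin=*]
\item For every wire $(v,v')$, replace row $v$ by $y_v-(Qy)_v/Q_{vv'}$.
\item For every nonzero entry $e=E[u]_{ij}$, put $\omega=|e|^{1/(g+1)}$ and $v_{g+1}=j$. Add $e\,\omega^{-g}y_{v_1}-e\,y_j$ to row $i$, and replace row $v_a'$ by $y_{v_a'}-\omega y_{v_{a+1}}$ for $a=1,\ldots,g$.
\end{itemize}
Then $T[u]$ is admissible. Its weight is $-1/Q_{vv'}$ in the rows $v$ and $1-u$ in all other rows. Its entries, and the number of nonzero entries in each row and column, are bounded independently of $b$. Its principal submatrix on $\mathcal J$ is the identity plus a nilpotent matrix of order at most $2d$. Setting the rows in $\mathcal J$ equal to zero forces all idle variables to vanish and gives $y_v=y_{v'}$ on each wire. Thus $y_{v_1}=\omega^gy_j$ on each route, and the terms added to row $i$ cancel. In other words, the Schur complement of that submatrix is the restriction of $A[u]$ to the complement of $\mathcal J$. Hence $T[u]$ is uniformly invertible.

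\medskip\noindent
\emph{Step 3: creating the stations.}
For a single station $J$, the nonzero rows of $E[u_J]$ lie outside $J$, within distance $h$ of $J$, and within distance $r$ of its cut. So $E[u_J]$ has $O(b^{d-2})$ nonzero entries, all crossing only that cut. We fix $b$ so large that they can be routed inside $J$ with a \emph{spare} wire left over for each active side. The admissible matrix $T_J=T[u_J]$ differs from $A^{(0)}$ only in rows and columns within distance $2h$ of $J$. Lemma~\ref{lem:detour} gives a Lipschitz path $z_J$ from $0$ to $1$ along which $A^{(0)}+z_J(\tau)(T_J-A^{(0)})$ is uniformly invertible.

Now let $\mathcal J$ be a union of stations at mutual distances greater than $\ell_0$, and consider the admissible matrices
\begin{equation}\label{first}
A^{(0)}+\sum_Jz_J(\tau)(T_J-A^{(0)}),\qquad0\le\tau\le1.
\end{equation}
Their norm and range are bounded independently of $\ell_0>4h$. On vectors supported in a cube of side $2\ell\le\ell_0-4h$, at most one term of the sum acts. By Lemma~\ref{lem:loc}, we can fix $\ell_0$ so that \eqref{first} is uniformly invertible. This path leads from $A^{(0)}$ to $T[u_{\mathcal J}]$.

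\medskip\noindent
\emph{Step 4: disconnecting the boxes.}
Let $L\ge8h$ be even and let $m\ge2L$. In each direction, center an interval of length $L$ at every cut, and divide the rest into intervals of length between $L$ and $2L$. The products of these intervals are called cells. An \emph{interface cell} is a cell bisected by at least one cut. Let $\mathcal W$ be the set of sites of interface cells that are adjacent to another cell.

Each interface cell contains at most $d\,2^{d-1}$ pieces of faces of boxes, and their sides are at least $L/2$. For large $L$, we can place at least $cL^{d-1}$ stations on each piece, at mutual distances greater than $\ell_0$ and farther than $4h$ from $\mathcal W$. Let $\mathcal J$ be the union of all these stations, and put
\[ u_\tau=u_{\mathcal J}+\tau u_{\mathcal W}=\max(u_{\mathcal J},\tau u_{\mathcal W}),\qquad0\le\tau\le1. \]
The nonzero rows of $E[u_\tau]-E[u_{\mathcal J}]$ lie within distance $r$ of a cut and within distance $h$ of $\mathcal W$. Such a row belongs to an interface cell, and is close both to a cut bisecting the cell and to a face of the cell transversal to that cut. There are $O(L^{d-2})$ such rows in each cell. We fix $L$ so large that each position at which $E[u_\tau]-E[u_{\mathcal J}]$ is nonzero for some $\tau$ receives its own route, independent of $\tau$. The route crosses the relevant cuts one at a time, using spare wires in the cell of its row. For $d=1$ there are no such rows; in that case we take $\mathcal J=\emptyset$, $u_{\mathcal J}=0$ and $T[u_\tau]=A[u_\tau]$.

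By Step 2, $T[u_\tau]$ is a uniformly invertible admissible path starting at $T[u_{\mathcal J}]$. It is H\"older continuous with exponent $1/(d+1)$, and its weight is Lipschitz. At $\tau=1$, all rows within distance $r$ of $\mathcal W$ are rows of the identity, and each route in use lies in one cell together with its endpoints. Thus $T[u_1]$ is a direct sum of one matrix for each interface cell and one matrix for the remaining sites. The summands on the interface cells have bounded size, and we connect each of them to the identity by Lemma~\ref{lem:detour}. This multiplies the weight on the cell by $1-z(\tau)$, so the path stays admissible. At its end the weight vanishes on all interface cells, and these contain all nonzero rows of $Q$.

Concatenating the three paths, we obtain uniformly invertible matrices
\[ D_\tau+U_\tau Q,\qquad0\le\tau\le1,\qquad D_0=D,\qquad U_0=I,\qquad U_1Q=O. \]
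Here $D_\tau$ is block diagonal and H\"older continuous, and $U_\tau$ is diagonal and Lipschitz, both with uniform constants. Let $\mathcal L$ be the set of sites within distance $L$ of a cut, so that box $\alpha$ contains at most $2dL|\alpha|/m$ sites of $\mathcal L$. The matrices $Q$, $D_\tau-D$ and $U_\tau-I$ are \emph{supported in $\mathcal L$}, meaning that all their nonzero rows and columns lie there.

\medskip\noindent
\emph{Step 5: removing the weights.}
For an index $i$ in $\mathcal L$, the curve $\tau\mapsto-(U_\tau)_{ii}$ has bounded length, so its $\delta'$-neighborhood in $\mathbb C$ has area $O(\delta')$. Given a small $\delta$ and $\delta'=c\delta^2$, there is a point $\epsilon_i$ outside this neighborhood with $|\epsilon_i|\le\delta$. Let $V_\tau$ be diagonal, with entries $((U_\tau)_{ii}+\epsilon_i)/(1+\epsilon_i)$ in $\mathcal L$ and $1$ elsewhere. Then $V_0=I$ and $\|V_\tau-U_\tau\|=O(\delta)$. We fix $\delta$ so that $D_\tau+U_\tau Q+\lambda(V_\tau-U_\tau)Q$ is uniformly invertible for all $\lambda\in[0,1]$. The matrices $V_\tau$ are uniformly invertible too.

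Put $R_\tau=V_\tau^{-1}D_\tau-D$. This matrix is block diagonal and supported in $\mathcal L$, and $R_0=O$. Since $U_1Q=O$, both
\[ A^{(0)}+R_\tau=V_\tau^{-1}(D_\tau+V_\tau Q)\qquad\mbox{and}\qquad D+R_1+\lambda Q=V_1^{-1}(D_1+\lambda V_1Q) \]
are uniformly invertible for $\tau,\lambda\in[0,1]$. Define a H\"older continuous block diagonal path $H(t)$ by $H(t)=O$ for $0\le t\le1/4$ and
\[ tH(t)=\begin{cases}(1-t)R_{4t-1},&1/4\le t\le1/2,\\ (1-t)R_1+(2t-1)(D+R_1),&1/2\le t\le1.\end{cases} \]
On the three intervals, $(1-t)A^{(0)}+tH(t)$ equals $(1-t)A^{(0)}$, $(1-t)(A^{(0)}+R_{4t-1})$ and $t(D+R_1)+(1-t)Q$, respectively. Hence it is uniformly invertible on $[0,1]$. Moreover, $H(t)$ is a scalar multiple of $A^{(0)}$ plus a matrix supported in $\mathcal L$.

\medskip\noindent
\emph{Step 6: linearization inside the boxes.}
Let $\mathcal H$ be the space on which $A$ acts. The $s'-s$ auxiliary components at sites outside $\mathcal L$ are decoupled from everything else, and we discard them. Let $\mathcal E$ be the space of the remaining auxiliary components. Call a subspace \emph{graded} if it is a direct sum of subspaces supported in single boxes. Let $\mathcal O\subseteq\mathcal H$ consist of the vectors vanishing on $\mathcal L$, and set
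\[ \mathcal Y=\{y\in\mathcal O:Ay\in\mathcal O\},\qquad\mathcal Z=A\mathcal Y,\qquad\mathcal Y'=A^{-1}(\mathcal Z^\perp)=(A^*\mathcal Z)^\perp, \]
with orthogonal complements taken in $\mathcal H$. On $\mathcal O$, both $A$ and $A^*$ agree with their block diagonal parts, so these subspaces are graded. In each box, $\mathcal Z^\perp$ and $\mathcal Y'$ have the same dimension, which is at most $2s$ times the number of sites of $\mathcal L$ in the box. Define a block diagonal matrix $F$ as $A^{-1}$ on $\mathcal Z$, and as a box-preserving isometry of $\mathcal Z^\perp$ onto $\mathcal Y'$. Then $AF=A'\oplus I$ on $\mathcal Z^\perp\oplus\mathcal Z$, with $\|(A')^{\pm1}\|\le K$. In particular, $F$ is uniformly invertible.

A matrix supported in $\mathcal L$ annihilates $F\mathcal Z=\mathcal Y$ and has its image in $\mathcal S=\mathcal Z^\perp\oplus\mathcal E$. Hence $H(t)(F\oplus I_{\mathcal E})$ is a direct sum with respect to $\mathcal S\oplus\mathcal Z$. If $H'(t)$ denotes its first summand, then $(1-t)(A'\oplus I_{\mathcal E})+tH'(t)$ is uniformly invertible. Approximating $H'$ by a Bernstein polynomial of sufficiently large constant degree $N$, we obtain bounded block diagonal operators $H_0,\ldots,H_N$ on $\mathcal S$ such that
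\begin{equation}\label{poly}
(1-t)(A'\oplus I_{\mathcal E})+t\sum_{a=0}^Nt^aH_a
\end{equation}
is uniformly invertible for $t\in[0,1]$.

We finish with the companion linearization used in \cite{AB2}, storing the additional variables in $\mathcal Z$. In box $\alpha$, the space $\mathcal S$ has dimension $O(|\alpha|/m)$. If $m_0$ is large, $\mathcal Z$ therefore contains, box by box, one copy of $\mathcal E$ and $N$ copies of $\mathcal S$, all mutually orthogonal. This gives a graded orthogonal decomposition $\mathcal H=\mathcal S^{N+1}\oplus\mathcal Z'$, in which $AF$ acts as $A'\oplus I_{\mathcal E}$ on the first copy of $\mathcal S$ and as the identity elsewhere. Define the block diagonal matrix
\[ P'(y_0,\ldots,y_N,z)=\Bigl(\sum_{a=0}^NH_ay_a,\ y_1-y_0,\ \ldots,\ y_N-y_{N-1},\ z\Bigr). \]
The middle components of $(1-t)AF+tP'$ are $y_a-ty_{a-1}$. Eliminating $y_1,\ldots,y_N$ leaves the Schur complement \eqref{poly}, so $(1-t)AF+tP'$ is uniformly invertible. Thus $P=P'F^{-1}$ satisfies the two norm bounds. On $F\mathcal Z'\subseteq\mathcal O$, the matrix $P$ agrees with $A$, hence with the block diagonal part of $A$. This subspace is graded and has codimension $O(|\alpha|/m)$ in box $\alpha$, which proves the rank bound.
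\end{proof}

To apply Theorem~\ref{thm:straight}, we need a homotopy. In the Toeplitz case it must take care of the faces, edges and corners of the grid at the same time. We obtain it from a variable-coefficient version of the description of the finite section algebra due to B\"ottcher and Silbermann \cite{BS}.

\begin{lemma}\label{lem:homotopy}
Let $\kappa$ be a banded symbol and suppose that one of the following holds:
\begin{enumerate}[nolistsep,leftmargin=24pt]
\item[\rm(T)] $A_n=T_n(\kappa)$ and $\{A_n\}_n$ is stable;
\item[\rm(C)] $A_n=C_n(\kappa)$, $\kappa$ is freezable, and $W_\Sigma(\kappa)=0$ for every $\Sigma$.
\end{enumerate}
Then there are $s',r,K$ such that, for all large $n$, the matrix $A=A_n$ has a path of range $r$ satisfying {\rm(H1)}. In case {\rm(T)}, no nonzero entry of the path wraps around the boundary of $\Gamma_n$.
\end{lemma}
\begin{proof}
We work with bounded matrix sequences modulo those tending to zero in norm. In this $C^*$-algebra, invertibility means stability.

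\medskip\noindent
\emph{Case} (T). Let $\mathcal A_d$ be the unital $C^*$-algebra generated by the scalar sequences $\{T_n(\ee^{\ii\theta_j})\}_n$, $j=1,\ldots,d$, and $\{T_n(a)\}_n$, with $a=a(x)$ continuous. We claim that $K_1(\mathcal A_d)=0$.

Let $d=1$ and $V=\{T_n(\ee^{\ii\theta})\}_n$. Then $I-VV^*$ and $I-V^*V$ are the rank-one projections at the two ends of the grid. They generate an ideal isomorphic to $\mathcal K\oplus\mathcal K$, where $\mathcal K$ denotes the compact operators; it is the closed span of the matrix units at fixed positions relative to the two diagonal corners. The quotient is commutative and generated by the unitary $V$ and by $\{T_n(x)\}_n$. Each $(x,\theta)\in(0,1)\times\mathbb T$ defines a character of it, by testing on normalized plane waves restricted to $\lfloor\sqrt n\rfloor$ consecutive sites near $nx$. We obtain an exact sequence
\[ 0\to\mathcal K\oplus\mathcal K\to\mathcal A_1\to C([0,1]\times\mathbb T)\to0. \]
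Its index map $\mathbb Z\to\mathbb Z^2$ sends $[V]$ to $[I-V^*V]-[I-VV^*]=(-1,1)$. The six-term exact sequence gives $K_1(\mathcal A_1)=0$ and $K_0(\mathcal A_1)\cong\mathbb Z^2$. The characters and the two projections survive along every subsequence of indices $n$. Hence restriction to a subsequence is injective on $\mathcal A_1$, that is, every nonzero $\{X_n\}_n\in\mathcal A_1$ has $\liminf_n\|X_n\|>0$.

The algebra $\mathcal A_1$ is separable and of type I, hence nuclear, and Kronecker products define a surjective homomorphism $\mathcal A_1^{\otimes d}\to\mathcal A_d$. By the last observation, its kernel contains no nonzero elementary tensor. Every nonzero closed ideal of a minimal tensor product contains one, by Kirchberg's slice lemma \cite[Lemma~4.1.9]{Ror}. So $\mathcal A_d\cong\mathcal A_1^{\otimes d}$. For separable type I algebras with torsion-free $K$-theory, the K\"unneth theorem \cite[Section~23.1]{Bla} states that $K_*(\mathcal A\otimes\mathcal B)\cong K_*(\mathcal A)\otimes K_*(\mathcal B)$ as graded groups. The claim follows.

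The stable sequence $\{A_n\}_n$ is invertible in $M_s(\mathcal A_d)$, because unital $C^*$-subalgebras are inverse closed. By the claim, $\{A_n\oplus I\}_n$ is connected to the identity through invertible elements of some $M_{s'}(\mathcal A_d)$. We may take this path polygonal, with vertices in the dense $*$-algebra of polynomials in the generators. The vertices then have representatives of bounded range without wrapping entries. By compactness of $[0,1]$, the corresponding matrix paths satisfy (H1) for large $n$.

\medskip\noindent
\emph{Case} (C). The sequences $\{C_n(\ee^{\ii\theta_j})\}_n$ and $\{C_n(\ee^{2\pi\ii x_j})\}_n$ are commuting unitaries in the quotient algebra. So $\xi\mapsto\{C_n(\xi)\}_n$ extends to a unital $*$-homomorphism on the continuous periodic functions of $(x,\theta)$. Since $\kappa$ is freezable, it is homotopic to $\kappa(0,\cdot)$, and by \textbf{W2} the function $\kappa\oplus I$ is homotopic to the identity. We approximate this homotopy by a polygonal path of banded symbols and conclude as before.
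\end{proof}

\begin{theorem}\label{thm:upper}
Let $\kappa$ be a banded symbol which is two-way or independent of $x$, and assume {\rm(T)} or {\rm(C)} of Lemma~{\rm\ref{lem:homotopy}}. There are constants $m_0,C$ and a polynomial $p$ with $p(0)=1$, all depending only on $\kappa$, with the following property. For every $n$ and every partition of width $m\ge m_0$, there is $P_n$ of Jacobi type such that, for all $k\ge1$ and all boxes $\alpha$,
\[ \|p(P_n^{-1}A_n)^k\|\le C\,2^{-k},\qquad\cond(P_n)\le C,\qquad\rank\bigl((P_n-A_n)_{\alpha\alpha}\bigr)\le C|\alpha|/m. \]
If $m\to\infty$ as $n\to\infty$, then $\{P_n\}_n$ is a GLT sequence with symbol $\kappa$.
\end{theorem}
\begin{proof}
We first check the hypotheses of Theorem~\ref{thm:straight}. Since $n\ge2m_0$, we may assume that $n$ is large.

\medskip\noindent
\emph{Case 1: $\kappa$ is two-way.} Take the path of Lemma~\ref{lem:homotopy}. For each direction $j$ and each sign, $\max_{\pm l_j>0}\|a_l(x)\|$ is bounded below on $[0,1]^d$, by compactness. After enlarging $K$, this gives (H2) on both sides of every cut. The only exceptions are the cuts at the boundary of $\Gamma_n$ in case (T), and these have no active side.

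\medskip\noindent
\emph{Case 2: $\kappa$ is independent of $x$.} Call a direction $j$ one-way if $\kappa$ has no negative powers, or no positive powers, of $\ee^{\ii\theta_j}$. Consider the first alternative, the second being symmetric. For $|\zeta|\le1$, let $\kappa_\zeta$ be obtained by replacing $\ee^{\ii\theta_j}$ with $\zeta\ee^{\ii\theta_j}$. In case (C), the condition $W_{\{j\}}(\kappa)=0$ and the argument principle show that $\kappa_\zeta$ is invertible everywhere. In case (T), the matrix $T_n(\kappa_\zeta)$ is block triangular in direction $j$, with diagonal blocks independent of $\zeta$, and so it is invertible. It is unitarily similar to $T_n(\kappa)$ for $|\zeta|=1$, and the maximum principle bounds its inverse for $|\zeta|\le1$.

In both cases, moving $\zeta$ from $1$ to $0$ gives a uniformly invertible Lipschitz path that creates no new nonzero entries and preserves (T) or (C). We do this for every one-way direction of the original symbol. We then apply Lemma~\ref{lem:homotopy} in the remaining variables only, and tensor the resulting path with the identity. If no variable remains, we connect a constant invertible matrix to $I$. Along the concatenated path, every active side is already crossed by the stencil of $\kappa$. Hence (H1) and (H2) hold.

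\medskip
Let $P_n$ be given by Theorem~\ref{thm:straight} and put $M=P_n^{-1}A_n$. The bounds on the condition number and on the rank follow at once. There is also a constant $C_1\ge1$ such that $\|M\|\le C_1$ and $\|(M+\lambda I)^{-1}\|\le C_1$ for all $\lambda\ge0$. So the spectrum of $M$ lies in the interior of
\[ \Omega=\bigl\{z\in\mathbb C:|z|\le C_1+1,\ \dist(z,(-\infty,0])\ge1/(2C_1)\bigr\}, \]
and the resolvent is bounded by $2C_1$ on $\partial\Omega$. The compact set $\Omega$ has connected complement and does not contain $0$. Runge's theorem, applied to $1/z$, gives a polynomial $p$ with $p(0)=1$ and $|p|\le1/2$ on $\Omega$. Cauchy's formula yields $\|p(M)^k\|\le C2^{-k}$. Finally, $\rank(P_n-A_n)=O(n^d/m)$, and the last assertion follows from \textbf{GLT1}.
\end{proof}

\begin{corollary}[\textbf{classification}]\label{cor}
Let $\kappa$ be a banded symbol which is two-way or independent of $x$.
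\begin{enumerate}[nolistsep,leftmargin=22pt]
\item[\rm(a)] If $\{T_n(\kappa)\}_n$ is stable, then it is Jacobi scalable.
\item[\rm(b)] If $\kappa$ is freezable, in particular if it is invertible and independent of $x$, then $\{C_n(\kappa)\}_n$ is Jacobi scalable if and only if $W_\Sigma(\kappa)=0$ for every $\Sigma\subseteq\{1,\ldots,d\}$ of odd cardinality.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) and sufficiency in (b) follow from Theorem~\ref{thm:upper}. If $\kappa$ is freezable, then $\{C_n(\kappa)\}_n$ is stable, by the homomorphism in the proof of Lemma~\ref{lem:homotopy}. Necessity follows from Theorem~\ref{thm:lower}(b), applied to partitions with both $\nu$ and the width tending to $\infty$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[\textbf{the correction is needed, even for four boxes}]\label{e1}
Let $d=s=2$ and $A_n=T_n(\kappa)$, where
\[ \kappa(\theta)=\begin{bmatrix}1&\ee^{\ii\theta_1}\\ (1-f(\theta_2))\ee^{-\ii\theta_1}&1\end{bmatrix},\qquad f(\theta_2)=(1+2\ii\cos\theta_2)^3. \]
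The function $f$ is even and has no zeros. Its winding number is therefore zero, and the one-level Toeplitz matrices $F_n=T_n(f)$ are stable \cite{BS}. On the other hand, the range of $f$ contains the loop $(1+\ii t)^3$, $|t|\le\sqrt3$, which separates $0$ from $\infty$.

Group the first components on the grid line $i_1=i+1$ with the second components on the line $i_1=i$. Then $A_n$ becomes a direct sum of identities and of copies of
\[ G_n=\begin{bmatrix}I&I\\ I-F_n&I\end{bmatrix}. \]
So $\{A_n\}_n$ is stable. Take $\nu=2$, with cuts after $\lfloor n/2\rfloor$. The same decomposition on each box shows that $\{P_n^J\}_n$ and $\{P_n^{GS}\}_n$ are stable. Both differ from $A_n$ by rank $O(n)$, so all but $O(n)$ of the $2n^2$ preconditioned eigenvalues equal $1$. On the pair of lines separated by the cut, $(P_n^J)^{-1}A_n$ and $(P_n^{GS})^{-1}A_n$ have the direct summands
\[ G_n\qquad\mbox{and}\qquad\begin{bmatrix}I&I\\ O&I\end{bmatrix}^{-1}G_n=\begin{bmatrix}F_n&O\\ I-F_n&I\end{bmatrix}. \]
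Up to a permutation, each of these is a stable one-level block Toeplitz sequence $T_n(g)$. The eigenvalues of $g$ are the solutions of $2\lambda-\lambda^2=f$ in the first case, and $f$ and $1$ in the second. In both cases they trace a set separating $0$ from $\infty$. By the maximum principle, $\max_\theta\|p(g(\theta))\|\ge1$ whenever $p(0)=1$.

Fix $k$. The polynomials $p_n$ given by Lemma~\ref{lem:gmres} for $T_n(g)$ have bounded coefficients, and all but $2k$ singular values of $p_n(T_n(g))$ are at most $\psi_k(T_n(g))$. Along a subsequence on which $p_n\to p$, these singular values are distributed as those of $p(g)$, by \textbf{GLT1}--\textbf{GLT3}. It follows that
\[ \lim_{n\to\infty}\psi_k\bigl((P_n^J)^{-1}A_n\bigr)=\lim_{n\to\infty}\psi_k\bigl((P_n^{GS})^{-1}A_n\bigr)=1\qquad\mbox{for every }k. \]
Thus neither classical preconditioner has a bounded iteration count, although $\{A_n\}_n$ is Jacobi scalable by Corollary~\ref{cor}(a).
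\end{example}

\begin{example}[\textbf{Wilson--Dirac matrices}]\label{e2}
Nonoverlapping Schwarz preconditioners are in common use for lattice Dirac equations \cite{Lus}. Let $d=3$, let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and consider the free Wilson--Dirac symbol with real mass parameter $\mu$,
\[ \kappa_\mu(\theta)=\Bigl(\mu+\sum_{j=1}^3(1-\cos\theta_j)\Bigr)I_2+\ii\sum_{j=1}^3\sigma_j\sin\theta_j. \]
For $\mu\notin\{0,-2,-4,-6\}$, it is a positive function times a map $\mathbb T^3\to{\rm SU}(2)\cong S^3$. Hence $W_{\{j\}}(\kappa_\mu)=0$ for each $j$, and $W_{\{1,2,3\}}(\kappa_\mu)$ is a fixed nonzero multiple of the degree of this map; compare \cite{GJK}. For $\mu>0$, the map omits $-I_2$ and has degree $0$. For $-2<\mu<0$, the point $-I_2$ has the single regular preimage $\theta=0$, so the degree is $\pm1$ and Theorem~\ref{thm:lower} applies.

For $\mu=-1$, both squared singular values of the symbol equal $1+2\sum_{j<l}(1-\cos\theta_j)(1-\cos\theta_l)$. Thus $A_n=C_n(\kappa_{-1})$ has condition number at most $5$. Nevertheless, for large $n$ and $\nu\ge3$, every $P$ of Jacobi type satisfies $\Psi_k(P^{-1}A_n)\ge\cos^3(\pi k/\nu)$ for $k<\nu/2$.
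\end{example}

\section{Conclusions and perspectives}\label{sec:conc}

For stable banded sequences with constant coefficients, and for the variable coefficients covered by Corollary~\ref{cor}, we have determined when block Jacobi preconditioning can be made scalable:
\begin{enumerate}[nolistsep,leftmargin=22pt]
\item[(a)] with Toeplitz boundary conditions it always can, by a correction of interface rank;
\item[(b)] with periodic boundary conditions it can exactly when all winding numbers of the symbol vanish.
\end{enumerate}
Equality of the symbols of $A_n$ and $P_n$ does not guarantee a bounded iteration count in either case. Several questions remain open.
\begin{itemize}[nolistsep,leftmargin=*]
\item We do not claim that the orders $\nu^{1/3}$ and $\nu^{1/4}$ in Theorem~\ref{thm:lower} are sharp. It is natural to ask whether the linear bound of part (a) also holds for worst-case GMRES.
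\item Theorem~\ref{thm:upper} is an existence result with very large constants. Finding practical transmission conditions with the same effect is a separate problem.
\item Periodic symbols that are not freezable have further invariants, which mix $x$ and $\theta$. Our lower bounds apply to them when some $W_\Sigma(\kappa)\ne0$, but we have no classification in this case.
\item Symbols with zeros, such as those of elliptic operators, lie outside our setting. For them, the analogous question concerns two-level methods and the size of the coarse space that a nonzero winding number forces.
\end{itemize}

\end{document}
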